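# Tseng Splitting Method with Growing Double Inertial Steps: Weak Convergence and the Optimal Rate for Monotone Inclusion Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the self-adaptive Tseng splitting method with double inertial steps of Wang, Lei, Long and Chen. For an inertial factor $\alpha_n\in[0,1]$, they proved weak convergence and an $O(1/\sqrt n)$ bound on the smallest residual. Leaving the iteration unchanged, we prove weak convergence for a larger class of parameters, in which $\alpha_n$ may tend to infinity. For constant parameters our condition is sharp up to its boundary. For a subclass containing all their parameters, we show that the smallest of the first $n$ residuals has the exact worst-case order $(\sum_{k\le n}(1+\alpha_k))^{-1/2}$. In particular, $\alpha_n=n$ gives the optimal nonasymptotic rate $O(1/n)$, and the rate $o(1/n)$ on each problem, without a line search or knowledge of the Lipschitz constant. We also obtain a last-iterate rate with exponent larger than $1/2$, and strong and linear convergence under strong monotonicity.

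## 1 Introduction

Throughout, $H$ is a real Hilbert space. Given a monotone $L$-Lipschitz mapping $A:H\to H$ and a maximal monotone mapping $B:H\to2^H$, we consider the monotone inclusion problem (MIP)
$$\text{find } x^*\in H \text{ with } 0\in(A+B)x^*, \tag{1.1}$$
and write $\Omega$ for its set of solutions. Variational inequalities, saddle point problems and composite convex programs can be put in this form.

The forward-backward method may fail for (1.1) when $A$ is not cocoercive. Tseng [19] repaired it by a second forward step:
$$y_n=(I+\lambda_nB)^{-1}(I-\lambda_nA)x_n,\qquad x_{n+1}=y_n-\lambda_n(Ay_n-Ax_n). \tag{1.2}$$
Boţ, Sedlmayer and Vuong [6] analysed (1.2) with inertia and relaxation. Yao, Iyiola and Shehu [21] used two inertial steps in the subgradient extragradient method.

Wang, Lei, Long and Chen [20] combined (1.2) with two inertial factors $\alpha_n,\beta_n$, a relaxation parameter $\theta_n$ and self-adaptive steps. Their main theorem gives weak convergence when $\alpha_n\le1$, $\theta_n<1/2$, $\beta_n$ is small and three parameter sequences are nondecreasing. They also bound the smallest residual by $O(1/\sqrt n)$, which is the rate of (1.2) without inertia.

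Faster rates are known for other iterations. Methods based on Halpern's anchoring [9] attain $O(1/n)$ [7, 10, 11, 12, 22], and this order is optimal for first-order methods [22]. Methods with a moving anchor or with momentum corrections attain $o(1/n)$ together with weak convergence [5, 24]; see also [1, 18]. For problem (1.1), these methods take their steps from $L$ or from a line search, and the parameter-free method of [8] uses backtracking. The recent line-search-free methods of [13, 16] are not accelerated. For instance, [13] obtains $O(1/\sqrt n)$ for the smallest residual.

We show that the iteration of [20] is itself accelerated once $\alpha_n$ is allowed to grow. Our results compare with earlier work as follows.

- Theorem 3.1 proves weak convergence under conditions that contain those of [20, Theorem 3.1]. The parameters need not be monotone, and $\alpha_n$ may be unbounded. Examples 5.2 and 5.3 show that the threshold in these conditions cannot be raised.
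- Theorem 3.2 bounds the residuals $w_n-y_n$ of the method by
$$\sum_{n\ge1}(1+\alpha_n)\|w_n-y_n\|^2\le C\big(\operatorname{dist}(x_1,\Omega)+\|x_1-x_0\|\big)^2. \tag{1.3}$$
For the choice
$$\alpha_n=n,\qquad \beta_n=\frac n{2n+7},\qquad \theta_n=\frac1{2n+8}, \tag{1.4}$$
the smallest residual is therefore $o(1/n)$. We know of no earlier result giving this rate and weak convergence for (1.1) with neither $L$ nor a line search.
- Example 5.1 shows that the worst-case order implied by (1.3) is exact for every parameter sequence covered by Theorem 3.2. In particular, no parameters allowed in [20] improve on the order $1/\sqrt n$.

As in [20], these rates concern the best iterate, which can be recorded during the run. For the last iterate, Theorem 3.3 gives an exponent between $1/2$ and $1$. We do not claim $o(1/n)$ for the last iterate.

Section 2 collects standard tools. Section 3 contains the weak convergence theorem and the rates. Section 4 treats strongly monotone problems, Section 5 gives the sharpness examples, and Section 6 concludes.

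## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence, and put $M=A+B$ and $J_\lambda=(I+\lambda M)^{-1}$.

**Definition 2.1.** A real sequence $\{s_n\}$ has *bounded variation* if $\sum_n|s_{n+1}-s_n|<\infty$. The mapping $M$ is *$\tau$-strongly monotone*, where $\tau>0$, if $\langle u-v,x-y\rangle\ge\tau\|x-y\|^2$ whenever $u\in Mx$ and $v\in My$.

The following facts are standard; see [3].

**Lemma 2.1.** The mapping $M$ is maximal monotone. Its graph is sequentially closed for weak convergence in the first variable and strong convergence in the second. The set $\Omega=\operatorname{Fix}J_\lambda$ is closed and convex. For $0\le\rho\le2$, the mapping $I-\rho(I-J_\lambda)$ is nonexpansive. For $\lambda,\lambda'>0$,
$$\|J_{\lambda'}x-J_\lambda x\|\le|1-\lambda'/\lambda|\,\|x-J_\lambda x\|. \tag{2.1}$$

**Lemma 2.2 (Opial).** Let $\emptyset\ne S\subset H$. If $\|w_n-p\|$ converges for each $p\in S$, and all weak sequential cluster points of $\{w_n\}$ lie in $S$, then $\{w_n\}$ converges weakly to a point of $S$.

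**Lemma 2.3.** Let nonnegative sequences satisfy $e_{n+1}+f_n\le(1+\xi_n)e_n+g_n$ for $n\ge m$, with $\sum\xi_n<\infty$ and $\sum g_n<\infty$. Then $\{e_n\}$ converges and, by induction,
$$e_n+\sum_{k=m}^{n-1}f_k\le\prod_{k\ge m}(1+\xi_k)\Big(e_m+\sum_{k\ge m}g_k\Big),\qquad n\ge m.$$

**Lemma 2.4.** For $x,y\in H$ and $s\in\mathbb R$,
$$\|sx+(1-s)y\|^2=s\|x\|^2+(1-s)\|y\|^2-s(1-s)\|x-y\|^2.$$

## 3 Weak convergence

The next three conditions are assumed in all the results below.

- **(C1)** $\Omega\neq\emptyset$.
- **(C2)** $A$ is monotone and $L$-Lipschitz, and $B$ is maximal monotone.
- **(C3)** $\mu\in(0,1)$, $0\le\mu_n\to0$, $p_n\ge0$, $P:=\sum p_n<\infty$, $\alpha_n\ge0$, $\beta_n\in\mathbb R$ and $\theta_n>0$.

Put $a_n=(1-\theta_n)\beta_n+\theta_n\alpha_n$. The inertial parameters will satisfy one of the following conditions.

**(C4)** $(\alpha_n,\beta_n,\theta_n)$ has a finite limit $(\alpha,\beta,\theta)$ with $\theta>0$. The number $a=\lim a_n$ satisfies $|a|<1$, and
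$$\Phi:=\theta\max\left\{\frac{1+2\alpha}{1+a},\ \frac{1+a-2\alpha(1-a)}{(1-a)^2}\right\}<\frac2{1+\mu^2}. \tag{3.1}$$

**(C5)** $\alpha_n\to\infty$, $\sum1/(1+\alpha_n)=\infty$, and $a_n>0$ for large $n$. The sequences
$$\rho_n=\frac{\alpha_n\theta_n}{a_n},\qquad \ell_n=\frac{\alpha_n}{a_n}-\alpha_{n+1}-1, \tag{3.2}$$
defined for large $n$, have bounded variation. Their limits satisfy $0<\rho<2/(1+\mu^2)$ and $\ell>0$.

**(C6)** Condition (C5) holds and $\limsup_n|\alpha_{n+1}-\alpha_n|<\ell$.

**Remark 3.1.** The hypotheses of [20, Theorem 3.1] imply (C4). There $\alpha_n\in[0,1]$, and $\beta_n,\theta_n,a_n$ are nondecreasing and bounded. Hence all the parameters converge. For some $\varepsilon>1$, the limits satisfy
$$0<\theta\le\frac1{1+\varepsilon},\qquad 0\le\beta<\frac{3+2\varepsilon-\sqrt{8\varepsilon+17}}{2\varepsilon}.$$
The bound on $\beta$ gives $(1+\varepsilon)(1-\beta)^2>\beta(1+\beta)+2/\varepsilon$. Therefore
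$$(1-a)^2-\theta\big(1+a-2\alpha(1-a)\big)=\theta(1-\theta)\left[\frac{(1-\beta)^2}\theta-\beta(1+\beta)-\frac{\theta\alpha(1+\alpha)}{1-\theta}\right]>0.$$
Also $\theta(1+2\alpha)-a\le\theta(1+\alpha)<1$. Thus $\Phi<1$.

Condition (C4) is strictly weaker. For example, it admits every $\alpha\ge0$, with $\beta=0$ and $\theta=1/(2+\alpha)$.

**Remark 3.2.** Given $\alpha_n>0$, $\ell\ge1$ and $0<\rho<2$, the choice
$$\theta_n=\frac\rho{\alpha_{n+1}+1+\ell},\qquad \beta_n=\frac{(1-\rho)\alpha_n}{\alpha_{n+1}+1+\ell-\rho} \tag{3.3}$$
gives $\rho_n\equiv\rho$ and $\ell_n\equiv\ell$. So every positive sequence $\alpha_n\to\infty$ with bounded increments can be completed to parameters satisfying (C6). The choice (1.4) is the case $\alpha_n=n$, $\ell=2$, $\rho=1/2$.

**Algorithm 3.1** ([20]). Take $x_0,x_1\in H$ and $\lambda_1>0$. For $n\ge1$, perform two steps.

*Step 1.* Set
$$w_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad z_n=x_n+\beta_n(x_n-x_{n-1}),$$
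$$y_n=(I+\lambda_nB)^{-1}(I-\lambda_nA)w_n,$$
$$\lambda_{n+1}=\min\left\{\frac{(\mu+\mu_n)\|w_n-y_n\|}{\|Aw_n-Ay_n\|},\ \lambda_n+p_n\right\},$$
where the quotient is read as $+\infty$ if $Aw_n=Ay_n$.

*Step 2.* Set $x_{n+1}=(1-\theta_n)z_n+\theta_n\big(y_n-\lambda_n(Ay_n-Aw_n)\big)$.

If $w_n=y_n$, then $y_n\in\Omega$ and one may stop. In the analysis we let the iteration continue. With
$$d_n=x_n-x_{n-1},\qquad r_n=w_n-y_n,\qquad v_n=r_n-\lambda_n(Aw_n-Ay_n),$$
Step 2 becomes
$$d_{n+1}=a_nd_n-\theta_nv_n. \tag{3.4}$$

Let $p^\circ$ be the projection of $x_1$ onto $\Omega$, and put $R=\|x_1-p^\circ\|+\|x_1-x_0\|$. Fix $\sigma\in(\mu,1)$ so close to $\mu$ that $K:=2/(1+\sigma^2)$ exceeds $\Phi$ under (C4), or exceeds $\rho$ under (C5). Set $\chi_n=1$ if $\lambda_n\|Aw_n-Ay_n\|>\sigma\|r_n\|$, and $\chi_n=0$ otherwise.

The positive constants $C,\delta$ and the index $n_0$ may change from line to line. They depend only on $L,\lambda_1,\mu,\sigma$ and the sequences in (C3). They do not otherwise depend on $H,A,B,x_0,x_1$.

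**Lemma 3.1.** Put $\underline\lambda=\min\{\lambda_1,\mu/L\}$ and $\bar\lambda=\lambda_1+P$. Then
$$\underline\lambda\le\lambda_n\le\bar\lambda,\qquad \sum_n|\lambda_{n+1}-\lambda_n|\le\lambda_1+2P,\qquad \sum_n\chi_n\le C.$$

*Proof.* As in [20], the first claim follows from $\min\{\mu/L,\lambda_n\}\le\lambda_{n+1}\le\lambda_n+p_n$. The increases of $\lambda_n$ total at most $P$, so its decreases total at most $\lambda_1+P$. This is the second claim.

For $n\ge n_0$ we have $\mu+\mu_n\le(\mu+\sigma)/2$. If also $\chi_n=1$, then $\lambda_{n+1}\le(\mu+\mu_n)\lambda_n/\sigma$. Hence $\lambda_n-\lambda_{n+1}\ge\underline\lambda(\sigma-\mu)/(2\sigma)$, and this can happen at most $C$ times. ∎

**Lemma 3.2.** The following statements hold.

(i) $v_n\in\lambda_nMy_n$ and $\|v_n\|\le(1+\bar\lambda L)\|r_n\|$.

(ii) If $\chi_n=0$, then $\|v_n\|\ge(1-\sigma)\|r_n\|$ and $2\langle v_n,r_n\rangle\ge K\|v_n\|^2$.

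(iii) For every $\bar w\in H$, $\|r_n\|\le(2+\bar\lambda L)\big(\|w_n-\bar w\|+\|\bar w-J_{\lambda_n}\bar w\|\big)$.

(iv) If $r_n\to0$, every weak sequential cluster point of $\{w_n\}$ lies in $\Omega$.

*Proof.* Part (i) follows from $r_n-\lambda_nAw_n\in\lambda_nBy_n$ and the Lipschitz continuity of $A$.

For (ii), the vector $e=r_n-v_n$ satisfies $\|e\|\le\sigma\|r_n\|$, which gives the first inequality. Monotonicity of $A$ gives $\langle e,r_n\rangle\ge0$. Hence
$$\|v_n\|^2\le(1+\sigma^2)\|r_n\|^2-2\langle e,r_n\rangle\le(1+\sigma^2)\langle v_n,r_n\rangle.$$

For (iii), the point $\bar y=J_{\lambda_n}\bar w$ equals $(I+\lambda_nB)^{-1}(\bar w-\lambda_nA\bar y)$. So $\|y_n-\bar y\|\le\|w_n-\bar w\|+\bar\lambda L\|w_n-\bar y\|$, and the triangle inequality gives the claim.

Part (iv) follows from (i) and Lemmas 2.1 and 3.1. ∎

Parts (i) and (iii) give $\|r_n\|+\|v_n\|\le C\|w_n-p\|$ for $p\in\Omega$. A finite induction using (3.4) then yields
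$$\|x_n-p^\circ\|+\|w_n-p^\circ\|+\|d_n\|+\|r_n\|\le CR,\qquad 1\le n\le n_0. \tag{3.5}$$

We first consider (C4). Following an idea of Attouch and Cabot [2], put
$$t_n=\sum_{k\ge n}a_n\cdots a_k,\qquad \kappa_n=(1+t_{n+1})\theta_n,\qquad u_n=x_n+t_nd_n. \tag{3.6}$$
Since $t_n=a_n(1+t_{n+1})$, equation (3.4) gives $u_{n+1}=u_n-\kappa_nv_n$. Also $w_n=u_n+(\alpha_n-t_n)d_n$. Hence
$$\|u_{n+1}-p\|^2=\|u_n-p\|^2-2\kappa_n\langle v_n,w_n-p\rangle+2\kappa_n(\alpha_n-t_n)\langle v_n,d_n\rangle+\kappa_n^2\|v_n\|^2. \tag{3.7}$$
Under (C4), $t_n\to t:=a/(1-a)$ and $\kappa_n\to\kappa:=\theta/(1-a)>0$. In this notation,
$$\Phi=\kappa+2\theta\max\left\{\frac{\alpha-t}{1+a},\ \frac{t-\alpha}{1-a}\right\}. \tag{3.8}$$

**Lemma 3.3.** Under (C4) there is $h>0$, depending only on the parameters, such that for every $p\in\Omega$ the quantity $E_n=\|u_n-p\|^2+h\|d_n\|^2$ satisfies
$$E_{n+1}+\delta\big(\|d_n\|^2+\|r_n\|^2\big)\le(1+C\chi_n)E_n,\qquad n\ge n_0. \tag{3.9}$$

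*Proof.* Suppose that $\chi_n=0$ and $\kappa_n>0$. Monotonicity of $M$ and Lemma 3.2 give
$$2\langle v_n,w_n-p\rangle\ge2\langle v_n,r_n\rangle\ge K\|v_n\|^2.$$
By (3.4) and (3.7), $E_n-E_{n+1}$ is bounded below by a quadratic form in $(d_n,v_n)$. Its coefficient matrix depends only on the parameters and converges to
$$Q=\begin{pmatrix}h(1-a^2)&ha\theta-\psi\\ ha\theta-\psi&\kappa K-\kappa^2-h\theta^2\end{pmatrix},\qquad \psi=\kappa(\alpha-t).$$

If $\psi\ne0$, take $h=|\psi|/\theta$. By (3.8), the Schur complement of the upper left entry is
$$\kappa K-\kappa^2-\frac{2\theta|\psi|}{1+a\operatorname{sign}\psi}=\kappa(K-\Phi)>0,$$
so $Q$ is positive definite. If $\psi=0$, then $\kappa=\Phi<K$, and $Q$ is positive definite for small $h>0$. In both cases Lemma 3.2(ii) gives (3.9) for $n\ge n_0$.

If $\chi_n=1$, then $\|r_n\|^2+\|v_n\|^2\le C\|w_n-p\|^2\le CE_n$. So the left side of (3.9) is at most $CE_n$. ∎

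We now turn to (C5). For large $n$, put
$$N_n=\frac{\alpha_n}{a_n}=\alpha_{n+1}+1+\ell_n,\qquad \gamma_n=\frac1{N_n},\qquad \eta_n=\ell_n\gamma_n,\qquad q_n=w_n-\rho_nv_n.$$
Equation (3.4) reads $d_{n+1}=\gamma_n(q_n-x_n)$. Since $w_{n+1}=x_n+(1+\alpha_{n+1})d_{n+1}$, we obtain
$$x_{n+1}=(1-\gamma_n)x_n+\gamma_nq_n,\qquad w_{n+1}=\eta_nx_n+(1-\eta_n)q_n. \tag{3.10}$$
Thus $x_n$ acts as a slowly moving anchor for $w_n$. For related uses of momentum and moving anchors, see [1, 4, 24].

Choose $n_0$ so that, for $n\ge n_0$, we have $\ell/2\le\ell_n\le2\ell$ and $\rho_n$ stays in a compact subinterval of $(0,K)$. Then $\gamma_n,\eta_n>0$, $\gamma_n+\eta_n\le1$ and $\sum\gamma_n=\infty$.

Tseng's step need not be nonexpansive, so results on anchored nonexpansive iterations do not apply to (3.10). It is, however, an inexact proximal step in the sense of Solodov and Svaiter [17]. The next lemma compares it with an exact proximal step taken from an arbitrary point.

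**Lemma 3.4.** Assume (C5), and let $n\ge n_0$ and $\bar w\in H$. Put $\bar v=\bar w-J_{\lambda_n}\bar w$ and $\bar q=\bar w-\rho_n\bar v$. Then
$$\|q_n-\bar q\|^2\le\|w_n-\bar w\|^2-\rho_n\big[2\langle v_n-\bar v,r_n-\bar v\rangle-\rho_n\|v_n-\bar v\|^2\big], \tag{3.11}$$
$$\|q_n-\bar q\|^2\le\|w_n-\bar w\|^2+C\|r_n\|^2, \tag{3.12}$$
$$\|q_n-\bar q\|^2+\delta\|r_n\|^2\le(1+C\chi_n)\|w_n-\bar w\|^2+C\|\bar v\|^2. \tag{3.13}$$

*Proof.* Monotonicity of $\lambda_nM$ gives $\langle v_n-\bar v,\,y_n-J_{\lambda_n}\bar w\rangle\ge0$, that is,
$$\langle v_n-\bar v,w_n-\bar w\rangle\ge\langle v_n-\bar v,r_n-\bar v\rangle.$$
Expanding $\|q_n-\bar q\|^2$ now gives (3.11). The bracket in (3.11) equals
$$\big(2\langle v_n,r_n\rangle-\rho_n\|v_n\|^2\big)-2\langle\bar v,\,r_n+(1-\rho_n)v_n\rangle+(2-\rho_n)\|\bar v\|^2.$$
We have $\|v_n\|\le C\|r_n\|$ and $2-\rho_n\ge2-K>0$. By Young's inequality the bracket is at least $-C\|r_n\|^2$, which proves (3.12).

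If $\chi_n=0$, the first term of the last display is at least $(K-\rho_n)(1-\sigma)^2\|r_n\|^2$. Young's inequality then gives (3.13). If $\chi_n=1$, (3.13) follows from (3.12) and Lemma 3.2(iii). ∎

**Theorem 3.1.** Assume (C1)–(C3), and either (C4) or (C5). Then the sequences $\{x_n\}$, $\{w_n\}$ and $\{y_n\}$ of Algorithm 3.1 converge weakly to the same point of $\Omega$. Moreover, $\sum_n\|r_n\|^2\le CR^2$.

*Proof.* **Case I: (C4).** By Lemmas 3.3 and 2.3, $E_n$ converges for each $p\in\Omega$, and $d_n,r_n\to0$. Hence $\|w_n-p\|$ converges and $w_n-x_n\to0$. Lemmas 3.2(iv) and 2.2 give weak convergence. Taking $p=p^\circ$ and using (3.5) gives the bound on the sum.

**Case II: (C5).** Fix $p\in\Omega$. By (3.10) and Lemma 2.4,
$$\ell_n\|x_{n+1}-p\|^2+\|w_{n+1}-p\|^2=\ell_n\|x_n-p\|^2+\|q_n-p\|^2-\eta_n(2-\gamma_n-\eta_n)\|q_n-x_n\|^2.$$
Put $V_n=\ell_n\|x_n-p\|^2+\|w_n-p\|^2$. Applying (3.13) with $\bar w=p$, so that $\bar v=0$, we get
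$$V_{n+1}+\eta_n\|q_n-x_n\|^2+\delta\|r_n\|^2\le(1+C\chi_n)\max\{1,\ell_{n+1}/\ell_n\}\,V_n.$$
Lemma 2.3 applies because $\sum\chi_n\le C$ and $\{\ell_n\}$ has bounded variation. Thus $V_n$ converges. With $p=p^\circ$ and (3.5) we also obtain
$$\sum_{n\ge1}\|r_n\|^2+\sum_{n\ge n_0}\gamma_n\|q_n-x_n\|^2+\sup_{n\ge n_0}\|q_n-x_n\|^2\le CR^2. \tag{3.14}$$

For large $n$ we have $\chi_n=0$, and hence $\|q_n-p\|\le\|w_n-p\|$. By (3.10), the sequence $W_n=\max\{\|x_n-p\|^2,\|w_n-p\|^2\}$ is eventually nonincreasing. Let $W$ be its limit.

Since $\sum\gamma_n=\infty$, (3.14) provides a subsequence along which $w_n-x_n\to0$. It follows that $\lim V_n=(\ell+1)W$. Therefore
$$0\le W_n-\|w_n-p\|^2\le(\ell_n+1)W_n-V_n\to0,$$
so $\|w_n-p\|$ converges.

Lemmas 3.2(iv) and 2.2 give $w_n\rightharpoonup p^*\in\Omega$. Since $r_n\to0$, also $y_n\rightharpoonup p^*$ and $q_n\rightharpoonup p^*$. Finally, for every $z\in H$,
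$$\langle x_{n+1}-p^*,z\rangle=(1-\gamma_n)\langle x_n-p^*,z\rangle+\gamma_n\,o(1).$$
As $\sum\gamma_n=\infty$, we conclude that $x_n\rightharpoonup p^*$. ∎

To obtain rates, we compare the method with an exact proximal sequence. Comparisons of this type were used for anchored methods by Yoon and Ryu [23]; see also [12]. Here the reference sequence takes the actual iterates $x_n$ as its anchors.

Assume (C6). Since $N_{n+1}-N_n=\alpha_{n+2}-\alpha_{n+1}+o(1)$, there is $\varepsilon_0\in(0,1)$ such that, after increasing $n_0$,
$$|N_{n+1}-N_n|\le\min\{\ell_n,\ell_{n+1}\}-\varepsilon_0,\qquad n\ge n_0.$$
It follows that
$$N_{n+1}(1-\eta_{n+1})\le N_n(1-\varepsilon_0\gamma_n),\qquad N_{n+1}(1-\eta_n)^2\le N_n. \tag{3.15}$$

For a starting index $m\ge n_0$, set $\bar w_m=w_m$ and, for $n\ge m$,
$$\bar v_n=\bar w_n-J_{\lambda_n}\bar w_n,\qquad \bar q_n=\bar w_n-\rho_n\bar v_n,\qquad \bar w_{n+1}=\eta_nx_n+(1-\eta_n)\bar q_n. \tag{3.16}$$
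This sequence is used only in the proofs. By (3.10), the anchors cancel in the difference:
$$w_{n+1}-\bar w_{n+1}=(1-\eta_n)(q_n-\bar q_n). \tag{3.17}$$

**Lemma 3.5.** Under (C6) there are numbers $\Pi_m\in[1,C]$ with $\Pi_m\to1$ such that
$$N_n\rho_n\|\bar v_n\|\le\Pi_mN_m\rho_m\|\bar v_m\|+CR,\qquad n\ge m, \tag{3.18}$$
$$\sum_{n\ge m}N_n\|\bar v_n\|^2\le C\big(N_m^2\|\bar v_m\|^2+R^2\big). \tag{3.19}$$
The constant $C$ does not depend on $m$.

*Proof.* By (3.17) and (3.12),
$$\|w_{n+1}-\bar w_{n+1}\|^2+\eta_n\|q_n-\bar q_n\|^2\le\|q_n-\bar q_n\|^2\le\|w_n-\bar w_n\|^2+C\|r_n\|^2.$$
Summing and using (3.14) bounds both $\sup_n\|q_n-\bar q_n\|^2$ and $\sum_n\gamma_n\|q_n-\bar q_n\|^2$ by $CR^2$. Put $b_n=x_n-\bar q_n$ and $g_n=\|q_n-x_n\|+\|b_n\|$. Using (3.14) again,
$$\sup_{n\ge m}g_n^2+\sum_{n\ge m}\gamma_ng_n^2\le CR^2. \tag{3.20}$$

Next we estimate consecutive differences, as Sabach and Shtern [14] do for Halpern-type iterations. Let
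$$f_n=\bar w_{n+1}-\bar w_n=\eta_nb_n-\rho_n\bar v_n,\qquad F_n=N_n\|f_n\|.$$
Then
$$\big|F_n-N_n\rho_n\|\bar v_n\|\big|\le\ell_ng_n. \tag{3.21}$$

The mappings $T_n=I-\rho_n(I-J_{\lambda_n})$ are nonexpansive, and $\bar q_n=T_n\bar w_n$. By (2.1), $\|T_{n+1}\bar w_n-T_n\bar w_n\|\le\xi_n\rho_n\|\bar v_n\|$, where
$$\xi_n=C\big(|\lambda_{n+1}-\lambda_n|+|\rho_{n+1}-\rho_n|+|\ell_{n+1}-\ell_n|\big).$$
This sequence does not depend on $m$, and $\sum\xi_n\le C$. Since $\rho_n\|\bar v_n\|\le\|f_n\|+\eta_ng_n$, we obtain
$$\|\bar q_{n+1}-\bar q_n\|\le(1+\xi_n)\|f_n\|+\xi_n\eta_ng_n.$$

Subtracting two consecutive instances of (3.16) gives
$$f_{n+1}=(1-\eta_{n+1})(\bar q_{n+1}-\bar q_n)+\eta_{n+1}\gamma_n(q_n-x_n)+(\eta_{n+1}-\eta_n)b_n.$$
Moreover,
$$N_{n+1}|\eta_{n+1}-\eta_n|=|\ell_{n+1}-\ell_n-\eta_n(N_{n+1}-N_n)|\le C(\xi_n+\gamma_n).$$
The last three displays and (3.15) yield
$$F_{n+1}\le(1+\xi_n)(1-\varepsilon_0\gamma_n)F_n+C\gamma_ng_n+C\xi_ng_n.$$

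Apply the Cauchy–Schwarz inequality with the weights $(1+\xi_n)(1-\varepsilon_0\gamma_n)$, $\varepsilon_0\gamma_n$ and $\xi_n$, whose sum is at most $1+2\xi_n$. This gives
$$F_{n+1}^2+\varepsilon_0\gamma_nF_n^2\le(1+2\xi_n)^2F_n^2+C(\gamma_n+\xi_n)g_n^2.$$
Put $\Pi_m=\prod_{k\ge m}(1+2\xi_k)$. By Lemma 2.3 and (3.20),
$$F_n^2+\varepsilon_0\sum_{k=m}^{n-1}\gamma_kF_k^2\le\Pi_m^2\big(F_m^2+CR^2\big).$$
Together with (3.20) and (3.21), this proves (3.18). It also proves (3.19), because (3.21) gives $N_n\|\bar v_n\|^2\le C\gamma_n(F_n^2+g_n^2)$. ∎

**Theorem 3.2.** Assume (C1)–(C3), and either (C4) or (C6). Put $\Lambda_n=\sum_{k=1}^n(1+\alpha_k)$. Then
$$\sum_{n\ge1}(1+\alpha_n)\|w_n-y_n\|^2\le CR^2. \tag{3.22}$$
Consequently,
$$\min_{1\le k\le n}\|w_k-y_k\|\le\frac{CR}{\sqrt{\Lambda_n}}\quad(n\ge1),\qquad \min_{1\le k\le n}\|w_k-y_k\|=o\big(\Lambda_n^{-1/2}\big).$$
The same bounds hold for $\operatorname{dist}(0,(A+B)y_k)$. For the parameters (1.4) and every $\mu\in(0,1)$, they are $CR/n$ and $o(1/n)$.

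*Proof.* Under (C4) the sequence $\{\alpha_n\}$ is bounded, so (3.22) follows from Theorem 3.1.

Under (C6), take $m=n_0$ in (3.16). By (3.5), $\|\bar v_m\|\le2\|w_m-p^\circ\|\le CR$. So (3.19) gives $\sum N_n\|\bar v_n\|^2\le CR^2$. Apply (3.13) with $\bar w=\bar w_n$, multiply by $N_n$, and use (3.15) and (3.17):
$$N_{n+1}\|w_{n+1}-\bar w_{n+1}\|^2+\delta N_n\|r_n\|^2\le(1+C\chi_n)N_n\|w_n-\bar w_n\|^2+CN_n\|\bar v_n\|^2.$$
Lemma 2.3 gives $\sum_{n\ge n_0}N_n\|r_n\|^2\le CR^2$. Since $1+\alpha_n\le CN_n$, this and (3.5) prove (3.22).

The first bound on the minimum is immediate. For the second, fix $j$ and observe that
$$(\Lambda_n-\Lambda_j)\min_{k\le n}\|r_k\|^2\le\sum_{k>j}(1+\alpha_k)\|r_k\|^2.$$
Let $n\to\infty$ and then $j\to\infty$. Finally, $\operatorname{dist}(0,My_k)\le\|v_k\|/\lambda_k\le C\|r_k\|$. ∎

Restarting the reference sequence gives a rate for the last iterate. The final step of the proof adapts the suffix-sum argument of Shamir and Zhang [15].

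**Theorem 3.3.** Assume (C1)–(C3) and (C6). Suppose that $\rho_n\le1$ for large $n$ and $\liminf_n(\alpha_{n+1}-\alpha_n)>0$, as is the case for (1.4). Then
$$\|w_n-y_n\|+\operatorname{dist}(0,(A+B)y_n)=o(n^{-s})\qquad\text{for every } s<\frac{1+\mu^2}{(1+\mu)^2}.$$
This threshold exceeds $1/2$ for every $\mu\in(0,1)$ and tends to $1$ as $\mu\to0$.

*Proof.* Fix $0<\nu<\big(\frac{1-\mu}{1+\mu}\big)^2$. It suffices to prove $\|r_n\|^2=O(n^{-1-\nu})$. Take $\sigma$ so close to $\mu$ that $\nu<\big(\frac{1-\sigma}{1+\sigma}\big)^2$. For large $m$ and all $k\ge m$, we have $\chi_k=0$, $\rho_k\le1$ and $N_k\ge N_m\ge m/C$.

Start (3.16) at such an $m$. Since $\rho_k\le1$, the bracket in (3.11), at index $k$ and with $\bar w=\bar w_k$, is at least
$$\|r_k-\bar v_k\|^2-\|v_k-r_k\|^2\ge\|r_k-\bar v_k\|^2-\sigma^2\|r_k\|^2.$$
Summing (3.11) and using (3.17) gives $\sum_{k=m}^n\rho_k\|r_k-\bar v_k\|^2\le\sigma^2\sum_{k=m}^n\rho_k\|r_k\|^2$. By Minkowski's inequality,
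$$(1-\sigma)^2\sum_{k=m}^n\rho_k\|r_k\|^2\le\sum_{k=m}^n\rho_k\|\bar v_k\|^2.$$

Since $y_m=J_{\lambda_m}(y_m+v_m)$, we have
$$\|\bar v_m-r_m\|=\|y_m-J_{\lambda_m}w_m\|\le\|v_m-r_m\|\le\sigma\|r_m\|.$$
Thus (3.18) gives $\|\bar v_k\|\le(1+o(1))(1+\sigma)\|r_m\|+CR/m$ as $m\to\infty$, uniformly in $k\ge m$. By Young's inequality, the convergence of $\rho_k$ and the choice of $\nu$, there are $m_0$ and $D$, depending on the run, such that
$$\sum_{k=m}^n\|r_k\|^2\le(n-m+1)\Big(\frac{\|r_m\|^2}\nu+\frac D{m^2}\Big),\qquad n\ge m\ge m_0. \tag{3.23}$$

Fix $n\ge2m_0$ and put
$$S_j=\sum_{k=n-j+1}^n\Big(\|r_k\|^2+\frac{4D\nu}{(1-\nu)n^2}\Big).$$
For $2\le j\le\lfloor n/2\rfloor$, inequality (3.23) with $m=n-j+1$ gives $S_j\le(j/\nu)(S_j-S_{j-1})$. Equivalently, $S_{j-1}\le(1-\nu/j)S_j$. Since $\alpha_k$ grows linearly, (3.22) gives $S_{\lfloor n/2\rfloor}=O(1/n)$. Therefore
$$\|r_n\|^2\le S_1\le S_{\lfloor n/2\rfloor}\prod_{j=2}^{\lfloor n/2\rfloor}\Big(1-\frac\nu j\Big)=O(n^{-1-\nu}).\qquad∎$$

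## 4 Strong convergence

The estimates of Section 3 also extend the strong and linear convergence theorems of [20].

**Assumption 4.1.** The mapping $A+B$ is $\tau$-strongly monotone for some $\tau>0$.

**Theorem 4.1.** Assume (C1)–(C3) and Assumption 4.1, and let $p$ be the unique solution. Under (C5), $x_n\to p$ strongly. Under (C4), $\|x_n-p\|=O(\varrho^n)$ for some $\varrho\in(0,1)$.

*Proof.* Lemma 3.2(i) gives $\tau\lambda_n\|y_n-p\|\le\|v_n\|$. Hence $\|w_n-p\|\le C_\tau\|r_n\|$, where $C_\tau$ denotes a constant that may also depend on $\tau$.

Under (C5), it follows that $q_n\to p$. Then (3.10) and $\sum\gamma_n=\infty$ give $x_n\to p$.

Under (C4), it follows that $E_n\le C_\tau(\|d_n\|^2+\|r_n\|^2)$, and we may take $C_\tau>\delta$. Since $\chi_n=0$ eventually, (3.9) gives $E_{n+1}\le(1-\delta/C_\tau)E_n$ for large $n$. Finally, $\|x_n-p\|^2\le CE_n$. ∎

**Remark 4.1.** The linear rate in [20, Theorem 4.2] requires parameter bounds that involve $L$ and the modulus of strong monotonicity. Condition (C4) involves neither.

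## 5 Examples

The following examples show that our results are sharp. In each, $H=\mathbb C$ is regarded as the Euclidean plane, and $\Omega=\{0\}$.

**Example 5.1 (the order in Theorem 3.2 is exact).** Fix $L$, $\lambda_1$ and parameters satisfying (C3) and either (C4) or (C6). We show that there is $c>0$ such that, for every $n$, some problem satisfying (C1) and (C2) with $R=1$ has
$$\min_{k\le n}\|w_k-y_k\|\ge c/\sqrt{\Lambda_n}.$$

We first check that the series in (3.6) converge and that
$$|t_k|\le C(1+\alpha_k),\qquad|\kappa_k|\le C,\qquad(1+\alpha_k)^2\le C\Lambda_k,\qquad \theta_k\le C(1-|a_k|)\ \ (k\ge n_0). \tag{5.1}$$
This is clear under (C4). Under (C6), we have $\alpha_k\ge a_k(1+\alpha_{k+1})$ for large $k$. Iterating gives $0\le t_k\le\alpha_k$, and so $0<\kappa_k\le N_k\theta_k=\rho_k$. The finitely many earlier indices only affect $C$. The third bound holds because $\alpha_k$ has bounded increments. The fourth follows from
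$$1-a_k=\gamma_k(1+\ell_k+\alpha_{k+1}-\alpha_k)\ge\gamma_k\ge\theta_k/2\qquad\text{for large }k.$$
In particular, identity (3.7) is valid in both cases.

Take $B=0$, $Ax=\mathrm i\omega x$ and $x_0=x_1=1$, where $\omega=c_0/\sqrt{\Lambda_n}$ and $0<c_0\le\min\{1,L\}$. Then
$$r_k=\mathrm i\lambda_k\omega w_k,\qquad v_k=(\mathrm i\lambda_k\omega+\lambda_k^2\omega^2)w_k.$$
Since $d_1=0$, (3.4) and the last bound in (5.1) give $|d_k|\le C\max_{l<k}|v_l|$.

Let $j\le n$, and suppose that $|w_k|\le2$ for all $k<j$. For these $k$ we have $|v_k|\le C\omega$ and $|\langle v_k,w_k\rangle|\le C\omega^2$. Also $|d_k|\le C\omega$ for $k\le j$. Summing (3.7) with $p=0$ and using (5.1), we get
$$\big||u_j|^2-1\big|\le C\omega^2\Lambda_n=Cc_0^2,\qquad |w_j-u_j|\le C(1+\alpha_j)\omega\le Cc_0.$$
For a small $c_0$ independent of $n$, this gives $1/2\le|w_j|\le2$. By induction the same holds for all $j\le n$. Hence $|r_j|\ge\underline\lambda\omega/2$ for all $j\le n$, as claimed.

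**Example 5.2 (the threshold in (C4) is sharp).** Let $\alpha,\beta,\theta$ be constant, with $\theta>0$, $|a|<1$ and $\Phi>2/(1+\mu^2)$. Take $\mu_n=p_n=0$, $\lambda_1=1$, $Ax=\mathrm i\mu x$ and $Bx=bx$ with $\operatorname{Re}b>0$. Then $\lambda_n\equiv1$ and $v_n=gw_n$, where
$$\frac1g=\frac1{1-\mathrm i\mu}+\frac1{b+\mathrm i\mu}.$$
Every $g$ with $\operatorname{Re}(1/g)>1/(1+\mu^2)$ arises from some such $b$.

By (3.4), for $|\zeta|>1$ the sequence $x_n=\zeta^n$ is a run of the algorithm exactly when
$$\frac1g=\Psi(\zeta):=-\frac\kappa{\zeta-1}-\frac{\theta(\alpha-t)}{\zeta-a}.$$
On the unit circle, $\operatorname{Re}\frac1{\zeta-1}=-\frac12$. So the two expressions whose maximum is $\Phi$ in (3.8) are $2\operatorname{Re}\Psi(-1)$ and the limit of $2\operatorname{Re}\Psi(\zeta)$ as $\zeta\to1$ along the circle. By continuity, some $\zeta$ with $|\zeta|>1$ has $\operatorname{Re}\Psi(\zeta)>1/(1+\mu^2)$. The corresponding run is unbounded.

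**Example 5.3 (the threshold in (C5) is sharp).** Use the parameters (3.3) with $\alpha_n\to\infty$ and $2/(1+\mu^2)<\rho<2$. In the problem of Example 5.2, choose $b$ so that $g$ is real and $2/\rho<g<1+\mu^2$. Then $q_n=-Gw_n$, where $G=\rho g-1>1$.

If $n$ is large and $|x_n|\le|w_n|$, then (3.10) gives
$$|x_{n+1}|\le\frac{1+G}2|w_n|\le|w_{n+1}|.$$
Each linear map $(x_n,w_n)\mapsto(x_{n+1},w_{n+1})$ has determinant $-G\alpha_{n+1}\gamma_n\ne0$. The map $(x_0,x_1)\mapsto(x_1,w_1)$ is invertible as well. Hence some initial pair reaches $(x_n,w_n)=(0,1)$ at a prescribed large index, and its run is unbounded.

## 6 Conclusions

We have enlarged the convergence theory of the double inertial Tseng method of [20] without changing its iteration or its step-size rule.

(i) Weak convergence holds under (C4) or (C5). The threshold $2/(1+\mu^2)$ cannot be increased in either condition. The cases of equality are not decided here.

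(ii) Under (C4) or (C6), the smallest residual has the exact worst-case order $(\sum_{k\le n}(1+\alpha_k))^{-1/2}$. Linear growth of $\alpha_n$ gives the optimal order $1/n$, and $o(1/n)$ on each problem. Each iteration still uses one resolvent of $B$ and two evaluations of $A$, and $L$ need not be known.

(iii) For the parameters (1.4), the last iterate has every rate exponent below $(1+\mu^2)/(1+\mu)^2$. We do not claim that this exponent is optimal.
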